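# A sharp lower bound for finite conic reformulations of envelope-constrained Laguerre filter problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Teo, Yang and Wu reformulated the continuous-time envelope-constrained filter problem and its robust version as combined semi-definite and semi-infinite programs. This paper studies what is needed to remove the semi-infinite part. If the data are piecewise exponential polynomials with real exponents on a compact interval, the feasible set has an exact finite representation by semi-definite cones and *duals* of operator relative entropy cones. For a Laguerre filter with $N\ge4$ coefficients and a nonnegative input pulse ending before the time horizon, we construct piecewise linear masks for which the least possible matrix order of these dual cones is exactly $\lceil N/2\rceil$. The lower bound holds even if all semialgebraic convex cones, exponential and power cones, and operator relative entropy cones of every order are admitted as well.

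**Keywords** Envelope-constrained filter · Laguerre basis · Semi-infinite programming · Conic representation · Operator relative entropy cone

## 1 Introduction

An envelope-constrained (EC) filter minimizes the output noise power among the filters whose response to a given signal stays between two masks (Evans et al. 1977). Its robust version accepts more noise in return for the largest distance from the masks (Tseng et al. 2000). In continuous time, both problems have one constraint for every instant. Li et al. (2007, Theorem 3.2) showed that their feasible sets, and those of all semi-infinite convex quadratically constrained problems, are projections of sets defined by one semi-definite constraint and infinitely many linear constraints. They treated the latter by discretization, and suggested in their Remark 2 that second-order cones might serve better than the semi-definite cone. We ask how far this reformulation can be improved. Can it be made finite while remaining exact, and with which cones?

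For polynomial and trigonometric constraints, semi-definite cones suffice (Nesterov 2000; Davidson et al. 2002). Scheiderer (2018, 2024) proved this for convex hulls of all semialgebraic curves, with a sharp bound on the matrix order. Fawzi (2019), Averkov (2019) and Saunderson (2020) obtained lower bounds for products of cones with short chains of faces. These are the closest earlier results, but they do not settle the question. A Laguerre response involves both $t$ and $e^{-pt}$, so its curve is not semialgebraic, and bounds on chains of faces give no information once semi-definite cones of arbitrary order are admitted. The natural additional tool is the operator relative entropy cone, a matrix version of the exponential cone (Fawzi et al. 2019), for which an optimal self-concordant barrier is known (Fawzi and Saunderson 2023).

We show that this cone does not suffice, whereas its dual does. Consider a Laguerre filter with $N\ge4$ coefficients, driven by a nonnegative pulse, and one flat positive piece of upper mask after the pulse. The set of admissible filters has no representation by semialgebraic cones and operator relative entropy cones of any orders. If the dual cone of order $k$ is added, a representation exists if and only if $2k\ge N$. We also show that duals of sufficiently large order remove the semi-infinite constraints whenever the data are piecewise exponential polynomials with real exponents.

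The lower bound starts from the factorization method of Gouveia et al. (2013). We apply to the factorization a derivation which respects every algebraic relation but violates the rule for differentiating exponentials. Its existence rests on an argument of Ax (1971), whose theorem was used for non-definability results by Bianconi (1997). The upper bound borrows the integral representation and rescaling of the logarithm from Fawzi et al. (2019), where they yield approximations, and the reduction to short arcs from Scheiderer (2024).

Section 2 introduces the problems and the cones. An obstruction to representability is proved in Sect. 3, and the finite reformulation is constructed in Sect. 4. Section 5 combines the two.

## 2 Problem formulations

### 2.1 EC and robust EC filters with real poles

An *exponential polynomial* is a real linear combination of functions $t^je^{\lambda t}$, with integers $j\ge0$ and real exponents $\lambda$. Let $p_1,\dots,p_N>0$, and let $W$ be the solution space of
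$$\prod_{i=1}^N\Big(\frac{d}{dt}+p_i\Big)u=0 .$$
Let $\varphi_0,\dots,\varphi_{N-1}$ be a basis of $W$ which is orthonormal in $L^2([0,\infty))$. The Laguerre basis corresponds to $p_1=\dots=p_N$. The response to an input $s$ supported in $[0,\infty)$ is
$$\psi(x,t)=\sum_{j=0}^{N-1}x_j\int_0^t\varphi_j(\tau)s(t-\tau)\,d\tau .$$
The EC filter problem (P) is
$$\min\ \|x\|^2\quad\text{s.t.}\quad \xi^-(t)\le\psi(x,t)\le\xi^+(t),\quad t\in[0,T].$$
Given its solution $x^*$, a positive weight $\beta$ and $\delta>0$, the robust problem (Q) is
$$\begin{aligned}\max\ \sigma\quad\text{s.t.}\quad&\xi^-(t)+\sigma\beta(t)\le\psi(x,t)\le\xi^+(t)-\sigma\beta(t),\quad t\in[0,T],\\ &\|x\|^2\le(1+\delta)\|x^*\|^2,\qquad\sigma\ge0 .\end{aligned}$$

The lower bound needs the following assumption. It holds for every Laguerre basis, and for almost every choice of $(p_1,\dots,p_N)$.

**Assumption 1** The distinct numbers among $p_1,\dots,p_N$ are linearly independent over $\mathbb Q$.

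### 2.2 Conic representations

A set is *representable* over a family of cones if it is an affine image of the intersection of an affine subspace with a finite product of cones from the family. This property is preserved by finite intersections, sums, affine images and affine preimages. A set of functions is always regarded as a subset of a finite-dimensional vector space.

The operator relative entropy cone of order $n$ is the convex cone (Fawzi et al. 2019)
$$\mathcal K_n=\operatorname{cl}\{(X,Y,Z):X,Y\succ0,\ Z\succeq-X^{1/2}\log(X^{-1/2}YX^{-1/2})X^{1/2}\}$$
of triples of real symmetric $n\times n$ matrices. For a triple $M=(A,B,C)$, write
$$M(w)=A+wB-(\log w)C,\qquad \mathcal L_n=\{M: M(w)\succeq0\ \text{for all } w>0\}.$$

We call a set

- *$k$-representable* if it is representable over $\mathcal L_k$ and the semi-definite cones of all orders;
- *weakly $k$-representable* if it is representable over $\mathcal L_k$, all closed semialgebraic convex cones, and the cones $\mathcal K_n$ of all orders.

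Here $k\ge1$. The cones $\mathcal L_j$ with $j<k$ are sections of $\mathcal L_k$. The cone $\mathcal K_1$ is the exponential cone up to a linear isomorphism, and it represents the power cones (Friberg 2024). All these cones are therefore available in a weak representation.

### 2.3 Structure of the cones

For $M=(A,B,C)\in\mathcal L_n$, put
$$Z(M)=\ker A\cap\ker B\cap\ker C,\qquad U(M)=\{w>0:\ker M(w)\ne Z(M)\}.$$

**Lemma 2.1**

(i) *$\mathcal K_n$ is the convex cone generated by the triples*
$$[v,w]=(vv^T,\ w\,vv^T,\ -(\log w)vv^T),\qquad(0,vv^T,0),\qquad(0,0,vv^T),$$
*where $v\in\mathbb R^n$ and $w>0$. Its dual is $\mathcal L_n$. For $M\in\mathcal L_n$, the matrices $A+B$, $B$ and $C$ are positive semi-definite.*

(ii) *Let $M\in\mathcal L_n$ and $M(w_i)v_i=0$ for finitely many distinct $w_i>0$. If $v=\sum_i\alpha_iv_i$, then*
$$v^TM(w)v=\int_0^\infty\Big\|\sum_i\frac{\alpha_i(w-w_i)}{w_i+\rho}\,C^{1/2}v_i\Big\|^2\frac{d\rho}{w+\rho}.\tag{1}$$

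(iii) *$U(M)$ has at most $n$ elements.*

(iv) *A face of $\mathcal K_n$ exposed by a nonzero $M\in\mathcal L_n$ is a linear image of a product of semi-definite cones and at most one cone $\mathcal K_m$, with $m<n$.*

*Proof* (i) The generators normalized by $\operatorname{tr}(X+Y+Z)=1$ form a compact set, the last two kinds being the limits of the first as $w\to\infty$ and $w\to0$. Hence they generate a closed cone. Diagonalizing $X^{-1/2}YX^{-1/2}$ shows that this cone contains $\mathcal K_n$. Replacing $vv^T$ by $vv^T+\varepsilon I$ and letting $\varepsilon\to0$ shows that $[v,w]\in\mathcal K_n$, which gives the reverse inclusion. The other assertions follow from $\langle M,[v,w]\rangle=v^TM(w)v$.

(ii) The functions $v_i^TM(w)v_j$ and
$$v_i^TCv_j\int_0^\infty\frac{(w-w_i)(w-w_j)\,d\rho}{(w+\rho)(w_i+\rho)(w_j+\rho)}$$
both have second derivative $v_i^TCv_j/w^2$. Both vanish at $w_i$ and $w_j$, doubly if $i=j$. Thus they coincide.

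(iii) Suppose that $M(w)v=0$ and $Cv=0$. Then $v^TM(\cdot)v$ is affine and nonnegative with an interior zero, so it vanishes identically and $v\in Z(M)$. For distinct $w_i\in U(M)$, we can therefore choose $v_i\in\ker M(w_i)$ with $Cv_i\ne0$. Apply (1) with $w$ different from every $w_i$. Since the functions $1/(w_i+\rho)$ are linearly independent, so are the $v_i$.

(iv) The face is generated by the generators orthogonal to $M$. Those with $v\in Z(M)$ generate a copy of $\mathcal K_m$, where $m=\dim Z(M)<n$. The others belong to finitely many families: $[v,w]$ with $v\in\ker M(w)$ for a fixed $w\in U(M)$, $(0,vv^T,0)$ with $v\in\ker B$, and $(0,0,vv^T)$ with $v\in\ker C$. Each family generates a copy of a semi-definite cone. □

## 3 Property of finite conic representations

In this section, *definable* means definable, with real parameters, in the real field with exponentiation. This structure is o-minimal (Wilkie 1996). We use the following consequences (van den Dries and Miller 1994; van den Dries 1998).

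- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is piecewise analytic and monotone, with finitely many pieces.
- The germs at $0^+$ of definable functions form a field $\mathbb F$, closed under differentiation and exponentiation. Each germ has a limit in $[-\infty,\infty]$, and a nonzero germ has no zeros near $0$.

A *derivation* is an $\mathbb R$-linear map $\partial:\mathbb F\to\mathbb F$ satisfying the product rule. We also use the following result of Ax (1971), in the form given by Rosenlicht (1976, Proposition 4). Let $b_1,\dots,b_m\in\mathbb R$ be linearly independent over $\mathbb Q$, and let $g,g_1,\dots,g_m\in\mathbb F$ with $g_i\neq0$. If $\partial g+\sum_ib_i\,\partial g_i/g_i=0$ for every derivation, then every $g_i$ is algebraic over $\mathbb R$, and hence constant.

**Lemma 3.1** *Let $\ell_1,\dots,\ell_m\in\mathbb F$, and let $\Lambda:\mathbb F\to\mathbb R$ be $\mathbb Q$-linear and zero on constants. Then some derivation satisfies*
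$$\partial e^{\ell_j}=(\partial\ell_j+\Lambda(\ell_j))\,e^{\ell_j},\qquad j=1,\dots,m.$$

*Proof* Put $\omega_j(\partial)=e^{-\ell_j}\partial e^{\ell_j}-\partial\ell_j$. The vectors $\omega(\partial)$ form an $\mathbb F$-subspace $E$ of $\mathbb F^m$. With $D=d/dt$, direct calculation gives $D\omega(\partial)=\omega(D\partial-\partial D)$, so $E$ is closed under $D$. The derivative of a vector in the reduced echelon basis of $E$ lies in $E$ and has zero pivot entries, so it is zero. Thus $E$ is defined by equations $\sum_jc_j\omega_j=0$ with real coefficients.

Given such an equation, write $c_j=\sum_in_{ij}b_i$ with integers $n_{ij}$ and with $b_i$ linearly independent over $\mathbb Q$. Put $\mu_i=\sum_jn_{ij}\ell_j$. The quoted result, with $g_i=e^{\mu_i}$ and $g=-\sum_ib_i\mu_i$, shows that each $\mu_i$ is constant. Hence $\sum_jc_j\Lambda(\ell_j)=\sum_ib_i\Lambda(\mu_i)=0$. It follows that $(\Lambda(\ell_j))_j\in E$. □

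**Lemma 3.2** *Let $K\subset\mathbb R^n$ be semialgebraic, let $\zeta\in\mathbb F^n$ take values in $K$, and let $\partial$ be a derivation. For all sufficiently small $t>0$, every linear functional which is nonnegative on $K$ and vanishes at $\zeta(t)$ also vanishes at $(\partial\zeta)(t)$.*

*Proof* Let $P_1,\dots,P_m$ generate the prime ideal of polynomials vanishing on the germ $\zeta$, and let $\mathcal V$ be their real zero set. Since $\zeta(t)\in\mathcal V$ for small $t$, this ideal is the vanishing ideal of $\mathcal V$. The singular points of $\mathcal V$ form a proper algebraic subset, which $\zeta(t)$ avoids for small $t$. Near $\zeta(t)$, the set $\mathcal V$ is therefore a smooth manifold, whose tangent space is the common kernel of the differentials of the $P_i$ (Bochnak et al. 1998, Sect. 3.3). The vector $(\partial\zeta)(t)$ is tangent, because $\nabla P_i(\zeta)^T\partial\zeta=\partial(P_i(\zeta))=0$.

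Each polynomial in a description of $K$ either vanishes on $\mathcal V$ or is nonzero at $\zeta(t)$ for all small $t$. Hence $K$ contains a neighborhood of $\zeta(t)$ in $\mathcal V$. The functional has a local minimum on $\mathcal V$ at $\zeta(t)$, so it annihilates the tangent space. □

The next lemma adapts the factorization theorem of Gouveia et al. (2013). No strict feasibility is assumed.

**Lemma 3.3** *Let $\mathcal S$ be a nonempty, weakly $k$-representable set of exponential polynomials which are nonnegative on $[0,b]$, where $b>0$. On some interval $(0,\varepsilon)$, every $f\in\mathcal S$ is the sum of a fixed finite list of terms of the following types:*

(a) *$\langle\zeta(t),z\rangle$, where $z$ lies in a fixed semialgebraic convex cone and $\zeta(t)$ in its dual;*

(b) *$v(t)^TM(w(t))v(t)$, where $M\in\mathcal L_k$, $v(t)\in\mathbb R^k$ and $w(t)>0$;*

(c) *$\langle M_t,\Xi\rangle$, where $\Xi\in\mathcal K_n$ and $M_t=(A_t,B_t,C_t)\in\mathcal L_n$.*

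*The functions $\zeta(t),v(t),w(t),M_t$ are definable, analytic and independent of $f$. The elements $z,M,\Xi$ depend on $f$ but not on $t$.*

*Proof* After adding a factor $\mathbb R_+$ with variable $y_0$, we can write
$$\mathcal S=\{f_y:y\in K\cap L,\ y_0=1\},$$
where $K$ is a product of admissible cones, $L$ is a linear subspace and $y\mapsto f_y$ is linear. By continuity, $f_y\ge0$ on $[0,b]$ for every $y\in K\cap L$.

Let $\bar y$ be a relative interior point of $K\cap L$. If its component in a factor $\mathcal K_n$ is not interior, the corresponding components of all points of $K\cap L$ lie in a proper exposed face. By Lemma 2.1(iv), we can then pass to a representation in which the sum of the orders $n$ is smaller. We may therefore assume that all these components are interior.

Replace every other factor by the face containing the component of $\bar y$ in its relative interior. This leaves $K\cap L$ unchanged. By conic duality (Rockafellar 1970, Corollary 16.4.2), the functional $y\mapsto f_y(t)$ agrees on $K\cap L$ with a sum of functionals which are nonnegative on the individual factors. The factors $\mathcal K_n$ give terms of type (c). A face of a semialgebraic cone is its intersection with a subspace, and so gives a term of type (a).

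Consider a nonzero face $F$ of $\mathcal L_k$ with relative interior point $\bar M$. Every $M\in\operatorname{span}F$ satisfies $-c\bar M(w)\preceq M(w)\preceq c\bar M(w)$ for some $c$ and all $w$. Let $R(w)$ be the pseudo-inverse of $\bar M(w)^{1/2}$. The linear maps
$$\Theta_w(M)=R(w)M(w)R(w),\qquad M\in\operatorname{span}F,$$
are then bounded and definable in $w$. Their closure is obtained by adding finitely many maps $\Theta^{(i)}$, each of which sends $F$ into the semi-definite cone.

Let $\Gamma$ consist of the functionals $M\mapsto q^T\Theta(M)q$, where $\Theta$ lies in this closure, $\|q\|=1$ and $\Theta(\bar M)q=q$. The set $\Gamma$ is compact, its members equal $1$ at $\bar M$, and their nonnegativity defines $F$ within its span. Hence $\Gamma$ generates the dual of $F$ relative to its span. By Carathéodory's theorem, an element of this dual is a sum of at most $\dim F$ functionals $v^TM(w)v$ and of functionals $\operatorname{tr}(Z_i\Theta^{(i)}(M))$ with $Z_i\succeq0$. These have types (b) and (a).

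Finally, choose the decomposition definably in $t$ and decrease $\varepsilon$ to make it analytic. □

We now show that, in a weakly $k$-representable set, a response cannot be too flat at a cluster of contacts with the mask.

**Theorem 3.1** *Let Assumption 1 hold. Let $\mathcal S\subset\{1-\psi:\psi\in W\}$ be a nonempty, weakly $k$-representable set of functions which are nonnegative on $[0,b]$, and let $r\ge\max\{k,2\}$. Then there is $c>0$ such that the following holds for every sufficiently small $t>0$. If $f_h\in\mathcal S$, defined for small $h>0$, is a bounded family and $f_h$ vanishes at $t,t+h,\dots,t+(r-1)h$, then*
$$\liminf_{h\to0}\frac{f_h''(t)}{h^{2k-2}}\ge c.\tag{2}$$

*Proof* Call a germ $\ell$ *slow* if $\ell'\to0$ at $0^+$. The slow germs form a vector space which contains the constants and no nonzero multiple of the identity germ $t$. By Assumption 1, there is a $\mathbb Q$-linear map $\Lambda:\mathbb F\to\mathbb R$ which vanishes on slow germs and satisfies $\Lambda(-p_it)=1$ for all $i$.

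Apply Lemma 3.1 to the germs $-p_it$ and to the germs $\log w(t)$ of the terms of type (b). Write $\theta$ for the image of the identity germ under $\partial$. Then $\partial\psi=\theta\psi'+\psi$ for $\psi\in W$, and so
$$\partial f=\theta f'+f-1,\qquad f\in\mathcal S.$$

Decrease $\varepsilon$ so that $\theta$, the functions of Lemma 3.3 and their images under $\partial$ are analytic on $(0,\varepsilon)$. Identities between germs built from them then hold on the whole interval. Arrange also that the conclusion of Lemma 3.2 holds on $(0,\varepsilon)$ for every $\zeta$, and for the positive semi-definite functions $A_t+B_t$, $B_t$, $C_t$ of every term of type (c).

Now fix a small $t$, put $t_i=t+(i-1)h$, and decompose $f_h$ by Lemma 3.3. Each term $\phi$ satisfies $0\le\phi\le f_h$ on $(0,\varepsilon)$, so it vanishes at $t_1,\dots,t_r$. Since $f_h(t)=f_h'(t)=0$,
$$\sum_\phi(\partial\phi)(t)=-1.\tag{3}$$
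We estimate the three types of terms separately.

*Case 1: type (a).* The dual of a semialgebraic cone is semialgebraic, so Lemma 3.2 gives $(\partial\phi)(t)=0$.

*Case 2: type (b).* Put $\ell=\log w$. From $\partial\ell=\partial w/w-\Lambda(\ell)$ we get
$$\partial\phi=2(\partial v)^TM(w)v+(\partial w)\,v^TM'(w)v+\Lambda(\ell)\,v^TCv .$$
At $t$, the first summand vanishes because $M(w(t))v(t)=0$. The second vanishes because $w(t)$ minimizes $v(t)^TM(\cdot)v(t)$. Hence
$$(\partial\phi)(t)=\Lambda(\ell)\kappa,\qquad \kappa=v(t)^TCv(t)\ge0 .$$
This is zero if $\ell$ is slow or $v\equiv0$. Otherwise, $|\ell'|\ge c_1>0$ near $0$. Let $d\le k$ be the dimension of the span of the values of $v$. By analyticity, the Wronskian of $v$ in this span is a nonzero germ. Thus, if $t$ is small and then $h$ is small, the vectors $v_i=v(t_i)$, $i\le d$, form a basis of the span. Write $v(\tau)=\sum_{i\le d}\alpha_i(\tau)v_i$, so that $\alpha_1(t)=1$. The numbers $w_i=w(t_i)$ are distinct and $M(w_i)v_i=0$, so (1) applies.

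For arbitrary vectors $g_i$ and $0<w\le2w_1$, we have
$$\int_0^\infty\Big\|\sum_{i=1}^d\frac{g_i}{w_i+\rho}\Big\|^2\frac{d\rho}{w+\rho}\ \ge\ c_2\,\frac{\|g_1\|^2}{w_1^2}\prod_{i=2}^d\Big(\frac{w_i-w_1}{w_i+w_1}\Big)^2,\tag{4}$$
where $c_2>0$ depends only on $k$. Indeed, by scaling we may take $w_1=1$. The sum equals $Q(\rho)/\prod_i(w_i+\rho)$, where $\deg Q<d$ and $Q(-1)=g_1\prod_{i\ge2}(w_i-1)$. Restrict the integral to $[0,1]$, where $w_i+\rho\le w_i+1$ and $w+\rho\le3$. Then (4) follows, since $\|Q(-1)\|^2$ is at most a constant times $\int_0^1\|Q\|^2$.

Insert (4) in (1), with $w=w(\tau)$ and $g_i=\alpha_i(\tau)(w(\tau)-w_i)C^{1/2}v_i$. Divide by $(\tau-t)^2$ and let $\tau\to t$. Since $\phi\le f_h$, we obtain, for small $h$,
$$\tfrac12f_h''(t)\ \ge\ c_2\,\kappa\,\ell'(t)^2\prod_{i=2}^d\tanh^2\frac{\ell(t_i)-\ell(t)}2\ \ge\ c_3\,\kappa\,h^{2k-2}.$$
The constant $c_3>0$ depends only on $k$ and $c_1$.

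*Case 3: type (c).* Write $\Xi$ as a sum of at most $\dim\mathcal K_n$ generators. Their contributions are nonnegative, so we may treat them one at a time. A generator $(0,vv^T,0)$ or $(0,0,vv^T)$ contributes zero to (3), by Lemma 3.2 for $B_t$ or $C_t$. For a generator $[v,w]$, we have $M_t(w)v=0$. If $w\notin U(M_t)$, then $v\in Z(M_t)$, and Lemma 3.2 for $A_t+B_t$, $B_t$ and $C_t$ again gives zero.

It remains to consider $w\in U(M_t)$. This set is finite and independent of $h$, so we fix such a $w$. Put $G(\tau)=M_\tau(w)$ and $\tilde G=\partial G$. Both are analytic on $(0,\varepsilon)$, and the contribution to (3) is $v^T\tilde G(t)v$.

Let $G_1$ consist of a maximal set of generically independent columns of $G$. Outside a discrete set, the meromorphic function $\Pi=I-G_1(G_1^TG_1)^{-1}G_1^T$ is the orthogonal projector onto $\ker G$. Lemma 3.2, applied to $G$, gives $\Pi\tilde G\Pi=0$ near $0$, and hence identically. For small $h$, the point $t+h$ avoids the discrete set. Moreover, $G(t+h)v=0$, because $r\ge2$. Therefore
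$$v^T\tilde G(t+h)v=0.\tag{5}$$

If $G(\tau)z\equiv0$ for a constant vector $z$, then also $\tilde G(\tau)z\equiv0$. We may thus replace $v$ by its component orthogonal to all such $z$. On that orthogonal complement, some finite sum $\sum_jG(\tau_j)$ is positive definite. Since $v^TG(\tau_j)v\le f_h(\tau_j)$, the vector $v$ is bounded independently of $h$. By (5), the contribution is $v^T(\tilde G(t)-\tilde G(t+h))v=O(h)$.

Substituting the three cases in (3) gives
$$1\le c_4\,f_h''(t)\,h^{2-2k}+O(h),$$
where $c_4>0$ is independent of $t$ and of the family. Letting $h\to0$ with $t$ fixed proves (2). □

## 4 Finite conic reformulation

Fix $k\ge1$ and a nondegenerate compact interval $J$. Call a family of exponential polynomials *certified* if it lies in a $k$-representable convex cone of exponential polynomials which are nonnegative on $J$. For $\tau=(t_1,\dots,t_k)\in J^k$, put
$$\pi(t)=\pi_\tau(t)=\prod_{i=1}^k(t-t_i).$$
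An *interpolant* at $k$ nodes means the Hermite interpolation polynomial of degree less than $2k$, with each node counted twice. Nodes may coincide.

**Lemma 4.1** *The following families are certified:*

(i) *nonnegative linear combinations of members of finitely many certified families;*

(ii) *squares of members of a finite-dimensional space of exponential polynomials, and polynomials of bounded degree which are nonnegative on $J$;*

(iii) *products $gf$, where $f$ ranges over a certified family, and $g$ ranges over a finite-dimensional space of exponential polynomials subject to fixed bounds $0<c\le g\le c'$ on $J$.*

*Proof* Part (i) follows by adding cones. For (ii), sums of squares form a linear image of a semi-definite cone. Moreover, a polynomial nonnegative on $J=[a_1,a_2]$ equals $s_0+(t-a_1)(a_2-t)s_1$, with sums of squares $s_0,s_1$ of bounded degree (see Nesterov 2000).

In (iii), the functions $g$ form a compact subset of the interior of the cone of nonnegative members of their space. They are therefore nonnegative combinations of finitely many fixed nonnegative functions $g_i$. If the cone $\mathcal C$ certifies the functions $f$, then $\sum_ig_i\mathcal C$ certifies the products. □

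**Lemma 4.2** *Let $H$ be the interpolant of $\log w$ at $w_1,\dots,w_k>0$, and let $v(w)=(1,w,\dots,w^{k-1})^T$. Then $H(w)-\log w=v(w)^TM(w)v(w)$ for some $M\in\mathcal L_k$.*

*Proof* Put $\Omega(w)=\prod_i(w-w_i)$. For $\rho\ge0$, let $q_\rho\in\mathbb R^k$ be the coefficient vector of the polynomial $(\Omega(w)/\Omega(-\rho)-1)/(w+\rho)$. As $\rho\to\infty$, we have $q_\rho=-e_1/\rho+O(\rho^{-2})$. Hence $m_\rho(w)=e_1+(w+\rho)q_\rho$ is $O(1/\rho)$, and
$$M(w)=\int_0^\infty m_\rho(w)m_\rho(w)^T\frac{d\rho}{w+\rho}$$
converges and is positive semi-definite. The integrand is $e_1e_1^T/(w+\rho)$ plus an affine function of $w$. Thus $M''(w)=e_1e_1^T/w^2$, so $M\in\mathcal L_k$ with $C=e_1e_1^T$.

It follows that $v^TMv$ is a polynomial of degree less than $2k$ minus $\log w$. It also equals
$$\Omega(w)^2\int_0^\infty\frac{d\rho}{\Omega(-\rho)^2(w+\rho)},$$
so the polynomial is $H$. □

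**Lemma 4.3** *Let $\phi(t)=t^je^{\lambda t}$ and $\eta>0$. There are polynomials $E_\tau$, $\tau\in J^k$, of bounded degree, such that both families $\eta\pi_\tau^2\pm(\phi-E_\tau)$ are certified.*

*Proof* For $\lambda=0$, take $E_\tau=\phi$. Otherwise, let $m$ be a large integer and put
$$\epsilon=\lambda/m,\qquad w(t)=e^{\epsilon t},\qquad z(t)=(w(t)-1)/\epsilon .$$
All estimates $O(\epsilon)$ below are uniform in $\tau\in J^k$ and $t\in J$. For polynomials they refer to the coefficients, and the degrees concerned are bounded in terms of $k$. By Newton's formula, interpolation on a bounded interval is uniformly bounded as a map from $C^{2k}$ to the coefficients. For fixed $m$, every function below stays in a finite-dimensional space as $\tau$ varies.

*Step 1.* Let $H$ interpolate the logarithm at the nodes $w(t_i)$. The polynomial $R_\epsilon(z)=H(1+\epsilon z)/\epsilon$ interpolates $\log(1+\epsilon z)/\epsilon$, so $R_\epsilon(z)=z+O(\epsilon)$. By Lemma 4.2, the family $\operatorname{sgn}(\epsilon)(R_\epsilon(z(t))-t)$ is certified.

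Replacing $\epsilon$ by $-\epsilon$ replaces $z$ by $z/(1+\epsilon z)$. After multiplication by $w^{2k-1}$, we see that
$$-\operatorname{sgn}(\epsilon)(1+\epsilon z)^{2k-1}\Big(R_{-\epsilon}\Big(\frac z{1+\epsilon z}\Big)-t\Big)$$
is also certified. Thus, for each sign $\nu=\pm1$, there is a polynomial
$$G(t,z)=\nu(z-t)+O(\epsilon),$$
depending on $\tau$, such that the family $\Phi(t)=G(t,z(t))$ is certified and $\Phi/\pi^2$ is analytic.

*Step 2.* Let $Z$ be the interpolant of $z(t)$ at $\tau$, and put $d=z-Z$. Then $Z=t+O(\epsilon)$ and $d=O(\epsilon)$. Since $\Phi/\pi^2$ and $d/\pi^2$ are analytic, the polynomial $G(t,Z(t))=O(\epsilon)$ equals $\pi^2h_0$ for a polynomial $h_0=O(\epsilon)$. Expansion in the second variable gives
$$\Psi:=\Phi-\pi^2h_0=Sd,\qquad S=G_z(t,Z)+G_2d,$$
where $G_2=O(\epsilon)$ is a polynomial in $t$, $z$ and $Z$. In particular, $S=\nu+O(\epsilon)$ and $\Psi=O(\epsilon)$.

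Let $\mu=1+O(\epsilon)$ be the interpolant of $\nu/G_z(t,Z(t))$ at $\tau$. Then $\mu G_z(t,Z)=\nu+\pi^2h_1$ for a polynomial $h_1=O(\epsilon)$. Hence $\nu d=\mu\Psi-\mu G_2d^2-\pi^2h_1d$. Using $\Psi^2=S^2d^2$, we obtain, for any $\eta'>0$,
$$\eta'\pi^2+\nu d=(\mu-\Psi)\,\Phi+(S^2-\mu G_2)\,d^2+\big(\eta'-(\mu-\Psi)h_0-h_1d\big)\,\pi^2 .$$
The three multipliers are $1+O(\epsilon)$, $1+O(\epsilon)$ and $\eta'+O(\epsilon)$. By Lemma 4.1, both families $\eta'\pi^2\pm d$ are certified when $m$ is large enough.

*Step 3.* Put $E_\tau=t^j(1+\epsilon Z)^m$. Since $e^{\lambda t}=(1+\epsilon z)^m$, we have $\phi-E_\tau=gd$, where
$$g=\epsilon t^j\sum_{i=0}^{m-1}(1+\epsilon z)^i(1+\epsilon Z)^{m-1-i}.$$
There is $c>0$, independent of $\tau$ and of large $m$, with $|g|\le c$ on $J$. Take $\eta'=\eta/(2c)$ and fix $m$ as in Step 2. Then
$$\eta\pi^2\pm gd=(c\pm g/2)(\eta'\pi^2+d)+(c\mp g/2)(\eta'\pi^2-d),$$
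and Lemma 4.1 completes the proof. □

For the next two results, let $V$ be a finite-dimensional normed space of exponential polynomials, let $I$ be a nondegenerate compact interval, and put $V_+=\{f\in V:f\ge0\text{ on }I\}$.

**Lemma 4.4** *Suppose that no nonzero $f\in V_+$ has a zero of order greater than $2k$ in $I$. Then there is $c>0$ with the following property. For every $f\in V_+$ of norm one and every closed interval $J\subset I$ of length at most $c$, some $\tau\in J^k$ satisfies $f\ge c\pi_\tau^2$ on $J$.*

*Proof* Otherwise, take counterexamples $f_n,J_n$ for $c=1/n$. We may assume that $f_n\to f\in V_+$ and that $J_n$ shrinks to a point $t^*$. Choose a closed complex disc about $t^*$, of diameter less than the length of $I$, in which $f$ has no zero other than possibly $t^*$.

By Hurwitz's theorem, for large $n$ the function $f_n$ has at most $2k$ zeros $z_l$ in the disc, counted with multiplicity, and these tend to $t^*$. The minimum modulus principle, applied to $f_n/\prod_l(t-z_l)$, gives $|f_n(t)|\ge c_0\prod_l|t-z_l|$ on the disc, with $c_0>0$ independent of $n$.

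The nonreal zeros occur in conjugate pairs. The zeros in the interior of $I$ have even order. The remaining zeros lie at or beyond one and the same endpoint of $I$. Hence all zeros, except at most one, can be paired so that the members of a pair have the same nearest point in $J_n$.

Take this nearest point as a node for each pair, do the same for the unpaired zero, and add arbitrary nodes in $J_n$ until there are $k$. Projection onto $J_n$ does not increase the distance to a point of $J_n$, and distances within $J_n$ are at most one. Thus $f_n\ge c_0\pi_\tau^2$ on $J_n$, which is a contradiction for large $n$. □

**Theorem 4.1** *If no nonzero $f\in V_+$ has a zero of order greater than $2k$ in $I$, then $V_+$ is $k$-representable.*

*Proof* Write the elements of $V$ as $f=\sum_ic_i\phi_i$, with finitely many distinct functions $\phi_i$ of the form $t^je^{\lambda t}$, and use the norm $\sum_i|c_i|$. Take $c$ from Lemma 4.4, and divide $I$ into finitely many intervals $J$ of length at most $c$. On each of them, apply Lemma 4.3 to every $\phi_i$ with $\eta=c/2$.

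For $f\in V_+$ of norm one, choose $\tau$ by Lemma 4.4 and write
$$f=\sum_i|c_i|\big[\eta\pi_\tau^2+\operatorname{sgn}(c_i)(\phi_i-E_{i,\tau})\big]+Q,\qquad Q=\sum_ic_iE_{i,\tau}-\eta\pi_\tau^2 .$$
The brackets belong to certified families. Each is at most $2\eta\pi_\tau^2$ on $J$, since the bracket with the opposite sign is nonnegative. Hence $Q$ is a polynomial of bounded degree with $Q\ge f-2\eta\pi_\tau^2\ge0$ on $J$.

By Lemma 4.1, $V_+$ lies in a $k$-representable cone $\mathcal C_J$ of functions nonnegative on $J$. Therefore $V_+=V\cap\bigcap_J\mathcal C_J$ is $k$-representable. □

The space $V$ always lies in the solution space of a linear differential equation with constant coefficients. If the equation has order $n$, a nonzero solution has no zero of order $n$ or more. Thus Theorem 4.1 always applies with some $k$.

**Corollary 4.1**

(i) *Consider the problems (SDSIP) and $(Q^2P)$ of Li et al. (2007), that is, semi-definite programs with semi-infinite linear constraints and semi-infinite convex quadratically constrained programs. Suppose that the index set is a finite union of compact intervals, on each of which the data are exponential polynomials. Then the feasible set is $k$-representable for some $k$.*

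(ii) *Suppose that the Laplace transform of $s$ is a strictly proper rational function of degree $n$ with real poles, and that $\xi^\pm$ and $\beta$ are continuous and piecewise linear. Then the feasible sets of (P) and (Q) are $\lceil(N+n+1)/2\rceil$-representable.*

*Proof* (i) On each interval, a semi-infinite linear constraint defines an affine preimage of a cone $V_+$. By Theorem 3.2 of Li et al. (2007), the feasible set of $(Q^2P)$ is a projection of a set
$$\{Y\succeq0:\ Y_{00}=1,\ \operatorname{tr}(P(t)Y)\le0\text{ for all }t\},$$
where $P(t)$ is the matrix of the quadratic constraint. This reduces the quadratic case to the linear one.

(ii) On each piece, the slack functions solve a fixed equation of order $N+n+2$ with constant coefficients and real characteristic roots. The noise constraint is semi-definite representable. □

**Remark 1** Corollary 4.1(i) fails for complex exponents. The set $\{x\in\mathbb R^2:x_1+x_2t\ge\sin t,\ 0\le t\le1\}$ defines the sine on $[0,1]$, by concavity. Every weakly $k$-representable set is definable, whereas no restriction of the sine to an interval is definable (Bianconi 1997).

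## 5 Results with Laguerre and other real-pole bases

Let $0<a<T$, and let $s$ be continuous, nonnegative, nonzero and supported in $[0,a]$. The map sending $u\in W$ to the function $\int_0^as(\tau)u(a+\cdot-\tau)\,d\tau$ is triangular on the basis $t^je^{-p_it}$ of $W$, with positive diagonal. Hence $x\mapsto\psi(x,a+\cdot)$ is an isomorphism from $\mathbb R^N$ onto $W$.

### 5.1 One flat piece of mask

Put
$$\mathcal H=\{x\in\mathbb R^N:\psi(x,t)\le1\ \text{for all } t\in[a,T]\}.$$
Let $\psi_0\in W$ have the initial values $\psi_0(0)=1$ and $\psi_0^{(j)}(0)=0$ for $1\le j<N$, and let $x^0$ be the corresponding filter. The function $1-\psi_0$ is the step response of the transfer function $\prod_ip_i/(\lambda+p_i)$, whose impulse response is positive on $(0,\infty)$ and has integral one. Thus $0<\psi_0(t)<1$ for $t>0$, and $1-\psi_0$ has a zero of order exactly $N$ at $0$.

**Theorem 5.1** *Let $N\ge4$, let Assumption 1 hold, and let $s$ be a pulse as above.*

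(i) *The set $\mathcal H$ is $\lceil N/2\rceil$-representable.*

(ii) *If $2k<N$, no subset of $\mathcal H$ which contains a neighborhood of $x^0$ in $\mathcal H$ is weakly $k$-representable.*

*Proof* (i) The space $V=W\oplus\mathbb R$ is the solution space of an equation of order $N+1$. Its nonzero members have zeros of order at most $N$, so Theorem 4.1 applies.

(ii) Suppose that such a subset is weakly $k$-representable. Let $\mathcal S$ be its image under $x\mapsto1-\psi(x,a+\cdot)$, and put $b=T-a$.

For nodes $y_1,\dots,y_N$, possibly repeated, seek $f=1-\psi$ with $\psi\in W$ such that the divided differences $f[y_1,\dots,y_j]$ vanish for $j=1,\dots,N$. This linear system depends continuously on the nodes. When all nodes are zero, it is the initial value problem defining $\psi_0$. For nodes near zero, it therefore has a unique solution, and $\psi\to\psi_0$ as the nodes tend to zero. Moreover,
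$$f(\tau)=f[y_1,\dots,y_N,\tau]\prod_{i=1}^N(\tau-y_i).\tag{6}$$
The divided difference in (6) tends uniformly on $[0,b]$ to the positive continuous function $(1-\psi_0(\tau))/\tau^N$.

Let $r=\lfloor N/2\rfloor$, so that $r\ge\max\{k,2\}$. Take each of $t,t+h,\dots,t+(r-1)h$ twice as a node, and add the node $0$ if $N$ is odd. For small $t$ and $h$, the resulting function $f_h$ is nonnegative on $[0,b]$ by (6). It is close to $1-\psi_0$, so it belongs to $\mathcal S$. Also, (6) gives
$$\frac{f_h''(t)}{h^{2k-2}}\le c'\,t^{N-2r}h^{2(r-k)},$$
with $c'$ independent of $t$ and $h$. If $N$ is even, then $k<r$, and the right side tends to zero with $h$. If $N$ is odd, it is at most $c't$. In both cases, (2) fails for small $t$. □

**Corollary 5.1** *For every $k\ge1$, the cone $\mathcal L_{k+1}$ is not weakly $k$-representable. In particular, the dual of $\mathcal K_2$ has no representation by semialgebraic convex cones and operator relative entropy cones of any orders.*

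*Proof* Take a Laguerre basis with $N=2k+2$. A weak $k$-representation of $\mathcal L_{k+1}$, substituted in the representation of Theorem 5.1(i), would contradict Theorem 5.1(ii). □

**Remark 2** Assumption 1 cannot simply be omitted. If the $p_i$ are distinct integer multiples of one number $p$, the response on $[a,T]$ is a polynomial in $e^{-pt}$. Semi-definite cones alone then represent $\mathcal H$.

### 5.2 The EC and robust EC filter problems

**Theorem 5.2** *Under the hypotheses of Theorem 5.1, let $\delta>0$ and $\beta\equiv1$. There are continuous piecewise linear masks for which (P) is strictly feasible, $x^*\ne0$, and the following statements are equivalent for the feasible set of (P), and also for that of (Q):*

(i) *the set is $k$-representable;*

(ii) *the set is weakly $k$-representable;*

(iii) *$k\ge\lceil N/2\rceil$.*

*Proof* Choose distinct $t_1,\dots,t_N\in(a,T]$, and put $c_i=\psi(x^0,t_i)>0$. By Rolle's theorem, a nonzero member of $W$ has at most $N-1$ real zeros. Hence
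$$\mathcal P=\{x:|\psi(x,t_i)-c_i|\le\eta,\ i=1,\dots,N\}$$
is a compact neighborhood of $x^0\neq0$ which shrinks to $x^0$ as $\eta\to0$. Choose $0<\eta<\min_ic_i$ so small that $\|x^0\|^2<(1+\delta)\|x\|^2$ on $\mathcal P$. Let $\gamma$ bound the absolute value of the time derivative of $\psi$ on $\mathcal P\times[0,T]$. Define
$$\begin{aligned}\xi^+(t)&=\min\Big\{1+\gamma\max\{a-t,0\},\ \min_i\,(c_i+\eta+\gamma|t-t_i|)\Big\},\\ \xi^-(t)&=\max_i\,(c_i-\eta-\gamma|t-t_i|).\end{aligned}$$

For $\sigma\ge0$, the constraints $\xi^-+\sigma\le\psi\le\xi^+-\sigma$ on $[0,T]$ are equivalent to
$$|\psi(x,t_i)-c_i|\le\eta-\sigma\quad(i=1,\dots,N),\qquad\psi(x,t)\le1-\sigma\quad(a\le t\le T).\tag{7}$$
Indeed, they imply (7) directly, and the converse follows from the choice of $\gamma$.

Thus the feasible set of (P) is $\mathcal P\cap\mathcal H$. It excludes zero, and $\alpha x^0$ is strictly feasible for $\alpha<1$ close to one. The function $1-\sigma-\psi(x,a+\cdot)$ lies in $W\oplus\mathbb R$, so (7) and Theorem 4.1 show that (iii) implies (i) for both problems. Clearly (i) implies (ii).

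Finally, $x^*\in\mathcal P$, so $x^0$ satisfies the noise constraint strictly. The feasible set of (P), and the section $\sigma=0$ of the feasible set of (Q), therefore lie in $\mathcal H$ and contain a neighborhood of $x^0$ in $\mathcal H$. By Theorem 5.1(ii), (ii) implies (iii). □

For example, Li et al. (2007) use eight Laguerre coefficients. With that basis, the problems of Theorem 5.2 can be written exactly with semi-definite cones and $\mathcal L_4$, but are not weakly $3$-representable.

## 6 Conclusion

For piecewise exponential polynomial data with real exponents, the semi-infinite constraints in the reformulation of Li et al. (2007) can be replaced exactly by finitely many semi-definite and dual operator relative entropy constraints. For the Laguerre problems of Sect. 5 with $N\ge4$, dual cones of order $\lceil N/2\rceil$ are necessary and sufficient. Second-order, semi-definite, power, exponential and operator relative entropy cones cannot take their place.

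These results concern exact representations of the feasible set. They do not restrict the formulation of discretized subproblems, and we have not estimated the number of cones required.
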